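# Which Logic Programs Can Be Verified by First-Order Reasoning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proof assistant ANTHEM reduces the correctness of a logic program to first-order validity if the program is tight and does not use private recursion. We determine for which programs a reduction of this kind exists at all. The forward and backward directions of a correctness proof are treated separately. Correctness claims may contain predicate symbols that do not occur in the program, inputs may be infinite, rules need not be safe, and symbolic constants are ordered like the natural numbers. The forward direction always reduces to validity in standard interpretations. The backward direction does so if and only if the program is equivalent to a tight program in which private recursion terminates, and such a program can be computed from any reduction. For *plain* programs and claims, which have no arithmetic, order comparisons or placeholders, we ask for a complete proof procedure. If a plain program satisfies one of the two restrictions of ANTHEM, then both directions have complete procedures if and only if it is equivalent to a plain program that satisfies both. For a tight plain program, the backward direction is recursively enumerable, $\Pi^0_2$-complete, $\Pi^1_1$-complete or $\Sigma^1_1$-hard, and we characterize each case.

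## 1 Introduction

Program completion (Clark 1978) connects logic programs with first-order theories, and for tight programs it agrees with the stable model semantics (Fages 1994). Fandinno et al. (2020) turned this connection into a verification method. Their system ANTHEM compares a program with a specification in two steps. In the *forward direction*, it proves that every result of the program satisfies the specification. In the *backward direction*, it proves that everything allowed by the specification is a result of the program.

The method requires the program to be tight and free of *private recursion*: auxiliary predicates may neither depend on themselves nor be generated by choice rules. Consider the program

$$
\begin{array}{l}
\{\mathit{red}(X)\}\leftarrow e(X,Y),\\
\{\mathit{red}(Y)\}\leftarrow e(X,Y),\\
\leftarrow e(X,Y)\land \mathit{red}(X)\land \mathit{red}(Y),\\
\leftarrow e(X,Y)\land \mathit{not}\ \mathit{red}(X)\land \mathit{not}\ \mathit{red}(Y),
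\end{array}\tag{1}
$$

which encodes the 2-colorings of an input graph $e/2$. If $\mathit{red}/1$ is the output, the method applies. If we hide $\mathit{red}/1$ and only ask whether a coloring exists, it does not.

Later work has relaxed tightness (Fandinno et al. 2024; Heuer 2025), but ANTHEM 2.0 still excludes private recursion (Fandinno et al. 2025). All these conditions are sufficient conditions. They do not tell us whether a different translation, or a different kind of proof, could go much further.

This paper gives conditions that are necessary as well, for each individual program, in the setting summarized in the abstract. The formula used by ANTHEM remains correct when private recursion is present but terminates (Theorem 1). Conversely, if the backward direction for a program can be reduced to first-order validity in standard interpretations by *any* computable translation, then the program is equivalent to a tight program with terminating private recursion (Theorem 2). That program can be computed from the translation (Theorem 3). Thus every such translation can be replaced by a program transformation followed by the procedure of ANTHEM.

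Validity in standard interpretations is not recursively enumerable, because of arithmetic. For plain programs and claims that obstacle disappears, and one can hope for a complete proof procedure. Theorems 4 and 5 show that, given either restriction of ANTHEM, such a procedure exists exactly when the program can be rewritten to satisfy both. In particular, there is none for program (1) with $\mathit{red}/1$ hidden, even if soundness is required only for finite graphs (Theorem 6).

## 2 Review: Programs with Input and Output

We use the language of Fandinno et al. (2020), with division as corrected by Fandinno et al. (2024).

*Precomputed terms* are numerals, symbolic constants, $\mathit{inf}$ and $\mathit{sup}$. They are totally ordered: first $\mathit{inf}$, then the numerals in their usual order, then the symbolic constants, then $\mathit{sup}$. The definition of the language leaves the order of symbolic constants open. **We assume that they can be effectively listed in increasing order as $c_0<c_1<\cdots$.** For instance, they can be ordered by length and then alphabetically. We identify numerals with integers.

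Terms are built from precomputed terms and variables using the operation names $+,-,\times,/,\backslash$ and $..$ (interval). A ground term has a finite, possibly empty, set of *values*. The head of a rule is an atom, an atom in braces, or empty. Its body is a conjunction of comparisons and of atoms preceded by at most two occurrences of *not*. Rules are not required to be safe.

An *io-program* $\Omega$ consists of a finite set of rules and an *interface*. The interface lists finitely many placeholders, input symbols and output symbols. Input symbols do not occur in heads. Input and output symbols are *public*, and the other predicate symbols of $\Omega$ are *private*.

An input $(\mathbf v,\mathbf i)$ consists of values $\mathbf v$ for the placeholders and a possibly infinite set $\mathbf i$ of input atoms; neither contains placeholders. Substituting $\mathbf v$ in the rules and adding the facts $\mathbf i$ gives $\Omega(\mathbf v,\mathbf i)$. An *io-model* is the set of public atoms of a stable model of $\Omega(\mathbf v,\mathbf i)$.

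Formulas have general variables and integer variables. Let $\mathcal I$ be a set of public atoms without placeholders. The *standard interpretation* $\mathcal I^{\mathbf v}$ has the precomputed terms as its universe. It interprets placeholders by $\mathbf v$, public symbols by $\mathcal I$, and everything else in the intended way. We call it *finite* if $\mathcal I$ is finite.

By $\mathrm{Mod}(\Omega)$ we denote the class of all $\mathcal I^{\mathbf v}$ such that $\mathcal I$ is an io-model for the input given by $\mathbf v$ and the input atoms of $\mathcal I$. Two io-programs with the same interface are *equivalent* if these classes coincide. A program $\Omega$ *implements* the specification with assumption $A$ and spec $S$ if a standard model of $A$ belongs to $\mathrm{Mod}(\Omega)$ exactly when it satisfies $S$. Here $A$ contains no output symbols.

The predicate dependency graph has an edge from $p$ to $q$ if some rule has $p$ in its head and $q$ in its body. The edge is positive if some such occurrence of $q$ is not preceded by *not*. An io-program is *tight* if no cycle consists of positive edges. It *uses private recursion* if some cycle consists of private symbols, or if some choice rule has a private head.

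The completion of $\Omega$ is a sentence

$$\exists\mathbf P\,(\mathit{Def}(\mathbf P)\land \mathit{Rest}(\mathbf P)),\tag{2}$$

in which the predicate variables $\mathbf P$ replace the private symbols. The formula $\mathit{Def}$ consists of the completed definitions of the private symbols. The formula $\mathit{Rest}$ consists of the constraints and the completed definitions of all output symbols. We need three results of Fandinno et al. (2020).

- **(R1)** If $\Omega$ is tight, then $\mathrm{Mod}(\Omega)$ is the class of standard models of (2) (their Theorem 2).
- **(R2)** If $\Omega$ does not use private recursion, then (2) is equivalent to the following sentence (their Theorem 3):
$$\forall\mathbf P\,(\mathit{Def}(\mathbf P)\to \mathit{Rest}(\mathbf P)).\tag{3}$$
- **(R3)** For every $\Omega$, $\mathrm{Mod}(\Omega)$ is the class of standard models of $\exists\mathbf P\,\mathrm{SM}(\mathbf P)$, and $\mathrm{SM}(\mathbf P)$ entails $\mathit{Def}(\mathbf P)$. Here $\mathrm{SM}(\mathbf P)$ has the form $G\land\neg\exists\mathbf U\,G'$, where $G$ and $G'$ are first-order formulas built from the translations of the rules (their Main Lemma for IO-Programs and the proof of their Theorem 1).

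## 3 Review: Definability

We use the arithmetical and analytical hierarchies (Rogers 1967; Moschovakis 2009). A relation is $\Sigma^1_1$, or $\Pi^1_1$, if it is defined by an arithmetical formula preceded by existential, or universal, set quantifiers. It is $\Delta^1_1$ if it is both. An *index* of a relation is the number of such a definition. Hardness refers to computable many-one reductions, and "r.e." means recursively enumerable.

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under prefixes. It is *ill-founded* if it has an infinite branch, and *well-founded* otherwise. A set $x\subseteq\mathbb N$ is identified with its characteristic sequence, and $x{\restriction}n$ is its prefix of length $n$. The following facts are classical.

- **(D1)** From an index of a $\Sigma^1_1$ family $\mathcal X$ of subsets of $\mathbb N$, one can compute a decidable set $R$ of pairs of sequences of equal length with the following properties. It contains the empty pair, it is closed under prefixes, and $x\in\mathcal X$ iff there is an $f:\mathbb N\to\mathbb N$ with $(f{\restriction}n,x{\restriction}n)\in R$ for all $n$.
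- **(D2)** Let $P_e$ be the $\Pi^1_1$ subset of $\mathbb N$ with index $e$. There are uniformly decidable trees $U_e$ such that $U_e$ is well-founded iff $e\in P_e$. The set of these $e$ is $\Pi^1_1$-complete. There are also trees $U^z_e$, uniformly decidable from $z\subseteq\mathbb N$, such that $\{e: U^z_e\text{ is ill-founded for all }z\}$ is $\Pi^1_2$-complete.
- **(D3)** Every member of a countable $\Sigma^1_1(x)$ family is $\Delta^1_1(x)$. The $\Pi^1_1$ relations are closed under the quantifier $\exists y\in\Delta^1_1(x)$. These theorems are due to Harrison and Kleene (Moschovakis 2009, 4F.1 and 4D.3).
- **(D4)** Every r.e. relation on the integers can be effectively written as $\exists\mathbf w\,(p(\mathbf n,\mathbf w)=0)$, where $p$ is a polynomial with integer coefficients. The set of such polynomials without a root in $\mathbb N$ is not r.e. (Matiyasevich 1993).

To apply these notions to interpretations, we number the precomputed terms. Let $\nu(n)=2n$ for integers $n$, and let

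$$\nu(c_k)=2k+1,\qquad \nu(\mathit{inf})=-1,\qquad \nu(\mathit{sup})=-3.$$

Let $\langle\cdots\rangle$ be a computable injective numbering of tuples by natural numbers. The *code* of $\mathcal I^{\mathbf v}$ consists of the numbers $\langle p,\nu(r_1),\dots,\nu(r_k)\rangle$ for the atoms $p(r_1,\dots,r_k)$ in $\mathcal I$, and $\langle c,\nu(\mathbf v(c))\rangle$ for the placeholders $c$. Placeholders and predicate symbols are distinguished in this numbering. For a given interface, the family of all codes is arithmetical. A class of standard interpretations is called $\Sigma^1_1$, $\Delta^1_1$ or Borel if the family of its codes is.

## 4 Main Lemma

### 4.1 Terminating Private Recursion

Fix values $\mathbf v$ for the placeholders. An *instance* of a rule is obtained by substituting $\mathbf v$ and then replacing the variables by precomputed terms.

The *private dependency graph* of $\Omega$ for $\mathbf v$ has the precomputed private atoms as vertices. It has an edge from $p(\mathbf r)$ to $q(\mathbf r')$ if there is an instance of a rule such that

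- its head is $p(\mathbf t)$, where $\mathbf r$ is a value of $\mathbf t$;
- its body contains $q(\mathbf t')$, possibly under *not*, where $\mathbf r'$ is a value of $\mathbf t'$; and
- all comparisons in its body are true.

We say that *private recursion in $\Omega$ terminates* if no choice rule has a private head and, for every $\mathbf v$, this graph has no infinite walk.

For example, the rules

$$\mathit{even}(0),\qquad \mathit{even}(N+1)\leftarrow N=0..n\land \mathit{not}\ \mathit{even}(N)$$

with $\mathit{even}/1$ private use private recursion, and it terminates. The condition also holds for every program that does not use private recursion.

**Theorem 1.** *If $\Omega$ is tight and private recursion in $\Omega$ terminates, then $\mathrm{Mod}(\Omega)$ is the class of standard models of* (3).

### 4.2 Approximation by Tight Programs

The lemma below is used in the proofs of Theorems 2 and 3. It associates a program with every decidable tree. Ill-founded trees give correct programs, and well-founded trees give terminating programs.

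**Main Lemma.** *Let $\mathcal K$ be a $\Sigma^1_1$ class of standard interpretations for some interface. From an index of $\mathcal K$ and an algorithm deciding a tree $U$, one can compute a tight io-program $\Omega_U$ with that interface such that*

1. *$\mathcal K\subseteq\mathrm{Mod}(\Omega_U)$;*
2. *if $U$ is ill-founded, then $\mathrm{Mod}(\Omega_U)=\mathcal K$;*
3. *if $U$ is well-founded, then private recursion in $\Omega_U$ terminates.*

The appendix contains the proofs of this lemma and of all theorems.

## 5 Verifying Programs with Arithmetic

### 5.1 Claims

A *claim* is a first-order sentence over the signature of the interface, possibly extended by further predicate symbols, called *ghosts*. A standard interpretation of the extended signature interprets the ghosts by arbitrary relations. Dropping them gives its *public part*. A claim is *valid* if all standard interpretations satisfy it. By $\mathrm{Pub}(F)$ we denote the class of public parts of the standard models of $F$.

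The claims that *hold forward* and *hold backward* for $\Omega$ form the sets

$$
\mathrm{Fw}(\Omega)=\{F:\mathrm{Pub}(\neg F)\cap\mathrm{Mod}(\Omega)=\emptyset\},\qquad
\mathrm{Bw}(\Omega)=\{F:\mathrm{Pub}(F)\subseteq\mathrm{Mod}(\Omega)\}.
$$

Thus $\Omega$ implements the specification $(A,S)$ iff $A\to S$ holds forward and $A\land S$ holds backward. For program (1) with $\mathit{red}/1$ private, "there are no loops" holds forward. The claim "no vertex has both an incoming and an outgoing edge" holds backward.

Ghosts arise whenever two programs are compared, as in the work of Fandinno et al. (2023). If $\Omega'$ is tight, then $\mathrm{Mod}(\Omega')\subseteq\mathrm{Mod}(\Omega)$ means that the formula $\mathit{Def}\land\mathit{Rest}$ of $\Omega'$ holds backward for $\Omega$. The private symbols of $\Omega'$ are its ghosts.

A *generator* of verification conditions for a set $B$ of claims is a total computable function $g$ from claims to claims such that $F\in B$ iff $g(F)$ is valid. Nothing is assumed about the form of $g(F)$. For the programs covered by Theorem 1, the translations

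$$F\mapsto(\mathit{Def}\land\mathit{Rest}\to F),\qquad F\mapsto(F\land\mathit{Def}\to\mathit{Rest}),$$

with the private symbols renamed apart from $F$, are generators for the two directions. These are the translations that ANTHEM uses.

### 5.2 Programs That Have Generators

We call an io-program *countably ambiguous* if, for each input, each io-model comes from at most countably many stable models. For instance, this is so if all its stable models are finite.

**Theorem 2.** *For every io-program $\Omega$, the set $\mathrm{Fw}(\Omega)$ has a generator, and the following conditions are equivalent:*

- *(a) $\mathrm{Bw}(\Omega)$ has a generator;*
- *(b) $\mathrm{Bw}(\Omega)$ is $\Pi^1_1$;*
- *(c) $\Omega$ is equivalent to a tight io-program in which private recursion terminates;*
- *(d) $\mathrm{Mod}(\Omega)$ is the class of standard models of a sentence $\forall\mathbf Q\,G$, where $G$ is first-order;*
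- *(e) $\mathrm{Mod}(\Omega)$ is $\Delta^1_1$;*
- *(f) $\Omega$ is equivalent to a countably ambiguous io-program.*

*If these conditions fail, then $\mathrm{Bw}(\Omega)$ is $\Sigma^1_1$-hard. If $\mathrm{Mod}(\Omega)$ is not Borel, then $\mathrm{Bw}(\Omega)$ is $\Pi^1_2$-complete.*

Condition (b) also covers interactive methods. Suppose that a method lets the user supply finitely many lemmas, definitions or witnesses, and accepts a claim when the resulting verification conditions are valid. Then the set of claims it can accept is $\Pi^1_1$. So it can be sound and complete for $\mathrm{Bw}(\Omega)$ only if (c) holds.

Suppose that $\Omega$ has no placeholders and has at most one io-model for each input. Then backward claims are special cases of implementation claims. Given $F$, add its ghosts and a copy $q'$ of each output symbol $q$ to the input symbols. Let $A$ be $F$ with each $q$ replaced by $q'$, and let $S$ say that each $q$ coincides with $q'$. The extended program implements $(A,S)$ iff $F\in\mathrm{Bw}(\Omega)$. For these programs, (c) is therefore necessary even for a method that handles only full specifications, provided that they may declare additional input symbols.

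### 5.3 Finding the Equivalent Program

**Theorem 3.**

1. *There is an algorithm that, given $\Omega$ and an algorithm for a generator of $\mathrm{Bw}(\Omega)$, returns an equivalent tight io-program in which private recursion terminates.*
2. *There is an algorithm that does the same given only a countably ambiguous $\Omega$.*
3. *Let $\Omega_0,\Omega_1,\dots$ be a computable sequence of io-programs whose sets $\mathrm{Bw}(\Omega_i)$ have uniformly computable generators. Then some tight io-program with terminating private recursion is equivalent to none of them.*

By part 3, there is no best decidable replacement for the ban on private recursion. Every decidable class handled by a single translation misses, even up to equivalence, a program that another translation can handle.

## 6 Verifying Plain Programs

### 6.1 Plain Programs and Plain Claims

An io-program is *plain* if it has no placeholders, no operation names, and no comparison symbols except $=$ and $\neq$. A claim is *plain* if it satisfies the same conditions and has no integer variables. The order of symbolic constants does not affect the meaning of plain programs and claims. We write $\mathrm{Fw}_0(\Omega)$ and $\mathrm{Bw}_0(\Omega)$ for the sets of plain claims that hold forward and backward.

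Up to isomorphism, the standard models of a plain claim are its countably infinite models in which its constants have distinct values. By the completeness and Löwenheim–Skolem theorems, the valid plain claims form an r.e. set.

We call an io-program *simple* if it is plain, tight, and does not use private recursion. By (R1) and (R2), both $\mathrm{Fw}_0(\Omega)$ and $\mathrm{Bw}_0(\Omega)$ are r.e. when $\Omega$ is simple. In other words, both directions have sound and complete proof procedures.

An *$\Omega$-sentence* is a plain claim without ghosts whose constants occur in $\Omega$. A class of standard interpretations is *definable* if it is the class of standard models of one $\Omega$-sentence. It is *axiomatizable* if it is the class of standard models of a set of $\Omega$-sentences.

### 6.2 Tight Programs

**Theorem 4.** *Let $\Omega$ be plain and tight. Then $\mathrm{Fw}_0(\Omega)$ is r.e., and exactly one of the following cases holds.*

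| Case | $\mathrm{Mod}(\Omega)$ | $\mathrm{Bw}_0(\Omega)$ |
|---|---|---|
| 1 | definable | r.e. |
| 2 | axiomatizable, not definable | $\Pi^0_2$-complete |
| 3 | $\Delta^1_1$, not axiomatizable | $\Pi^1_1$-complete |
| 4 | not $\Delta^1_1$ | $\Pi^1_1$-hard and $\Sigma^1_1$-hard |

*Case 1 holds iff $\Omega$ is equivalent to a simple program. If $\mathrm{Mod}(\Omega)$ is not Borel, then $\mathrm{Bw}_0(\Omega)$ is $\Pi^1_2$-complete.*

All four cases occur. Program (1) with the output symbol $\mathit{red}/1$ is simple. With $\mathit{red}/1$ private it falls under case 2. Its class is axiomatized by forbidding odd cycles of each length, and no finite subset of these axioms suffices.

For case 3, take the input symbols $v/1$ and $e/2$, no output symbols, and the rules

$$
\begin{array}{ll}
\{\mathit{side}(X)\}\leftarrow v(X), & \leftarrow e(X,Y)\land \mathit{side}(X)\land \mathit{not}\ \mathit{side}(Y),\\
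a\leftarrow \mathit{side}(X), & \leftarrow \mathit{not}\ a,\\
b\leftarrow v(X)\land \mathit{not}\ \mathit{side}(X), & \leftarrow \mathit{not}\ b.
\end{array}
$$

This program has a stable model iff the set of elements reachable from some member of $v$ is a proper subset of $v$. That condition is arithmetical. It is not axiomatizable, because first-order sentences do not distinguish an undirected two-way infinite path from two disjoint copies of it.

For case 4, take the input symbol $e/2$, no output symbols, and the rules

$$
\begin{array}{ll}
\{\mathit{on}(X)\}\leftarrow e(X,Y),& \\
\mathit{next}(X)\leftarrow e(X,Y)\land \mathit{on}(Y), & \leftarrow \mathit{on}(X)\land \mathit{not}\ \mathit{next}(X),\\
a\leftarrow \mathit{on}(X), & \leftarrow \mathit{not}\ a.
\end{array}
$$

This program has a stable model iff the graph has an infinite walk. The class is not Borel, because the family of ill-founded trees is not.

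### 6.3 Programs without Private Recursion

When we keep the other restriction, the two directions exchange their roles.

**Theorem 5.** *Let $\Omega$ be plain and not use private recursion. Then $\mathrm{Bw}_0(\Omega)$ is r.e. The set $\mathrm{Fw}_0(\Omega)$ is r.e. iff $\Omega$ is equivalent to a simple program. Otherwise it is $\Pi^0_2$-complete if the complement of $\mathrm{Mod}(\Omega)$ is axiomatizable, and $\Pi^1_1$-complete if it is not.*

For example, let $\Omega$ be the usual definition of an output symbol $t/2$ as the transitive closure of $e/2$. Interpret $t$ by the total relation, and compare one undirected two-way infinite path with two copies of it. Only the first interpretation belongs to $\mathrm{Mod}(\Omega)$, so $\mathrm{Fw}_0(\Omega)$ is $\Pi^1_1$-complete.

### 6.4 Arbitrary Plain Programs and Finite Inputs

The next theorem needs neither restriction. It also allows the proof procedure to be sound only for a class $\mathcal S$ of standard interpretations, such as the finite ones. We say that a claim holds forward or backward *within $\mathcal S$* if it has no counterexample whose public part is in $\mathcal S$.

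**Theorem 6.** *Let $\Omega$ be plain.*

1. *Assume that some r.e. set of plain claims contains $\mathrm{Bw}_0(\Omega)$, and that all its members hold backward within $\mathcal S$. Then every $F\in\mathrm{Bw}_0(\Omega)$ holds backward for some simple program $\Omega'$ with $\mathrm{Mod}(\Omega')\cap\mathcal S\subseteq\mathrm{Mod}(\Omega)$. If $\Omega$ is tight, then it agrees on $\mathcal S$ with a simple program.*
2. *Assume that some r.e. set of plain claims contains $\mathrm{Fw}_0(\Omega)$, and that all its members hold forward within $\mathcal S$. Then every $F\in\mathrm{Fw}_0(\Omega)$ holds forward for some simple program $\Omega'$ with $\mathrm{Mod}(\Omega)\cap\mathcal S\subseteq\mathrm{Mod}(\Omega')$. If $\Omega$ does not use private recursion, then it agrees on $\mathcal S$ with a simple program.*

For example, no plain sentence without ghosts separates long even cycles from long odd cycles. Hence no simple program agrees on finite graphs with program (1) when $\mathit{red}/1$ is private. Every proof procedure for that program that is sound for finite graphs therefore misses a backward claim that holds for all graphs.

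The passage from individual claims to one equivalent program does need one of the two restrictions.

**Theorem 7.** *There is a plain io-program $\Omega$ such that $\mathrm{Fw}_0(\Omega)$ and $\mathrm{Bw}_0(\Omega)$ are r.e., but $\Omega$ is not equivalent to any tight plain io-program.*

## 7 Conclusions

We have proved converses to the verification results of Fandinno et al. (2020) at two levels.

With arithmetic, terminating private recursion marks, up to equivalence, the exact limit of reductions to validity in standard interpretations. Theorem 1 adapts a familiar property of locally hierarchical and acyclic programs (Cavedon 1989; Apt and Bezem 1991). The closest earlier results on expressiveness concern the existence of stable models, which is $\Sigma^1_1$-complete (Marek et al. 1994), and locally stratified programs, which define the hyperarithmetical sets (Blair et al. 1995). Theorem 2 derives a normal form from the existence of an arbitrary verification method. Its proof adapts the boundedness and reflection arguments of descriptive set theory (Kechris 1995; Moschovakis 2009). Its assertion about the forward direction is in the spirit of ordered completion (Asuncion et al. 2012; Heuer 2025). Countable ambiguity weakens the "enough visible atoms" condition of Janhunen and Oikarinen (2007). Clarke et al. (1983) studied an analogous question about the existence of Hoare logics.

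For plain programs satisfying one of the two restrictions, the simple programs are, up to equivalence, exactly those with complete proof procedures. The main tool here is the encoding of back-and-forth systems in a first-order sentence, which is due to Lindström (1969). The translation of sentences into simple programs is that of Lloyd and Topor (1984).

The programs produced by our constructions are generally unsafe, and we make no claim about their practical usefulness. Our lower bounds use ghosts. We have not determined for which other orders of symbolic constants Theorem 2 holds.

## Appendix A Proofs

### A.1 Theorem 1

**Lemma 1.** *If private recursion in $\Omega$ terminates, then $\mathit{Def}(\mathbf P)$ has exactly one solution in every standard interpretation. Moreover, for each input, each io-model comes from exactly one stable model.*

*Proof.* No choice rule has a private head. So $\mathit{Def}$ says that a private atom $p(\mathbf r)$ is true iff some instance with a true body has a head $p(\mathbf t)$ such that $\mathbf r$ is a value of $\mathbf t$. Instances with a false comparison can be disregarded. The truth of each remaining body depends only on public atoms and on successors of $p(\mathbf r)$ in the private dependency graph. By well-founded recursion, these equivalences have exactly one solution for each set of public atoms. A stable model satisfies the same equivalences, since it is closed under the rules and supported by them. ∎

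*Proof of Theorem 1.* By Lemma 1, (2) and (3) have the same standard models. Apply (R1). ∎

### A.2 Main Lemma

Let $\mathcal X$ be the family of codes of members of $\mathcal K$, and choose $R$ as in (D1). The following definitions apply to any tree $U$, decidable or not.

A *position* is a triple $(u,s,b)$ of sequences of equal length such that $u\in U$ and $(s,b)\in R$. The *root* is the triple of empty sequences. A *challenge* to $(u,s,b)$ consists of that position and a child $u'$ of $u$ in $U$. A *reply* to this challenge is a position $(u',s',b')$ in which $s'$ extends $s$ and $b'$ extends $b$.

Let $x\subseteq\mathbb N$, and let $W$ be a set of positions. By $\Phi_x(W)$ we denote the set of positions $(u,s,b)$ such that $b$ is a prefix of $x$ and every challenge to $(u,s,b)$ has a reply in $W$. We say that $x$ *passes* $U$ if the root belongs to some $W$ with $W\subseteq\Phi_x(W)$. Since $\Phi_x$ is monotone, this holds iff the root belongs to some fixed point of $\Phi_x$.

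**Lemma 2.** *Every $x\in\mathcal X$ passes $U$. If $U$ is ill-founded, no other $x$ does. If $U$ is well-founded, the sets that pass $U$ form a Borel family.*

*Proof.* If $f$ witnesses $x\in\mathcal X$, take $W=\{(u,f{\restriction}|u|,x{\restriction}|u|):u\in U\}$.

Suppose that $W$ witnesses that $x$ passes an ill-founded $U$. Starting at the root, pose challenges along an infinite branch of $U$ and choose replies in $W$. The union of their second components is a function $f$ with $(f{\restriction}n,x{\restriction}n)\in R$ for all $n$. Hence $x\in\mathcal X$.

Finally, let $U$ be well-founded. For each position, consider the family of those $x$ for which it lies in the greatest fixed point of $\Phi_x$. This family is obtained, by countable unions and intersections, from a basic open set and the families associated with the replies. It is Borel by induction along $U$. ∎

*Proof of the Main Lemma.* For an r.e. relation $\rho$ on the integers, let $[\rho(\mathbf N)]$ denote the comparison $p(\mathbf N,\mathbf W)=0$ given by (D4), where $\mathbf W$ are fresh variables. We write $p$ so that every variable occurs under an arithmetic operation. Then $\mathbf W$ can be instantiated to make the comparison true iff the terms substituted for $\mathbf N$ are integers satisfying $\rho$.

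The program $\Omega_U$ has four groups of rules. All new predicate symbols are private and chosen apart from the interface.

The first group defines the graph of $\nu$:

$$
\begin{array}{l}
\mathit{int}(X+0),\\
\mathit{sym}(X)\leftarrow \mathit{not}\ \mathit{int}(X)\land X\neq\mathit{inf}\land X\neq\mathit{sup},\\
\mathit{later}(Y)\leftarrow \mathit{sym}(X)\land X<Y,\\
\mathit{far}(X,Y)\leftarrow X<Z\land Z<Y,\\
\mathit{num}(X,2\times X),\quad \mathit{num}(\mathit{inf},-1),\quad \mathit{num}(\mathit{sup},-3),\\
\mathit{num}(X,1)\leftarrow \mathit{sym}(X)\land \mathit{not}\ \mathit{later}(X),\\
\mathit{num}(Y,N+2)\leftarrow \mathit{not}\ \mathit{not}\ \mathit{num}(X,N)\land N>0\land \mathit{sym}(X)\land X<Y\land \mathit{not}\ \mathit{far}(X,Y).
\end{array}
$$

The second group defines the code. It has one rule for each public symbol $p/k$ and one for each placeholder $c$:

$$
\begin{array}{l}
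\mathit{bit}(K)\leftarrow p(X_1,\dots,X_k)\land \bigwedge_{j}\mathit{num}(X_j,N_j)\land[K=\langle p,N_1,\dots,N_k\rangle],\\
\mathit{bit}(K)\leftarrow \mathit{num}(c,N)\land[K=\langle c,N\rangle].
\end{array}
$$

The third group consists of the rules $\{q(X_1,\dots,X_k)\}$ for all output symbols $q/k$.

For the fourth group, number the positions and challenges effectively, and let $r$ be the number of the root:

$$
\begin{array}{l}
\mathit{fail}(N)\leftarrow[N\text{ is a position }(u,s,b)\text{ with }b(K)=1]\land \mathit{not}\ \mathit{bit}(K),\\
\mathit{fail}(N)\leftarrow[N\text{ is a position }(u,s,b)\text{ with }b(K)=0]\land \mathit{bit}(K),\\
\mathit{fail}(N)\leftarrow[L\text{ is a challenge to }N]\land \mathit{not}\ \mathit{met}(L),\\
\mathit{met}(L)\leftarrow[N\text{ is a reply to }L]\land \mathit{not}\ \mathit{fail}(N),\\
\leftarrow \mathit{fail}(r).
\end{array}
$$

The only cycles in the predicate dependency graph lie within $\{\mathit{num}\}$ and $\{\mathit{fail},\mathit{met}\}$. None of their edges is positive, so $\Omega_U$ is tight.

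Consider its completion in a standard interpretation with code $x$. The completed definitions of the first group hold iff $\mathit{int}$, $\mathit{sym}$, $\mathit{later}$ and $\mathit{far}$ have their evident extents and $\mathit{num}$ is the graph of $\nu$. For $c_k$ this follows by induction on $k$. The second group then makes $\mathit{bit}$ equal to $x$. The completed definitions of the third group are logically valid.

The completed definitions of the fourth group determine $\mathit{met}$ from $\mathit{fail}$. They say that $\mathit{fail}$ holds only of positions, and that the positions where it is false form a fixed point of $\Phi_x$. The constraint says that this fixed point contains the root. By (R1), the interpretation belongs to $\mathrm{Mod}(\Omega_U)$ iff $x$ passes $U$. Assertions 1 and 2 follow from Lemma 2.

For assertion 3, note that no choice rule has a private head. An infinite walk in the private dependency graph would eventually stay among the $\mathit{num}$ atoms or among the $\mathit{fail}$ and $\mathit{met}$ atoms. In the first case, the second arguments would form an infinite decreasing sequence of positive integers. In the second case, the first components of the positions would trace an infinite branch of $U$. ∎

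### A.3 Theorem 2

**Lemma 3.** *The relation "$\mathcal J$ is a stable model of $\Omega(\mathbf v,\mathbf i)$" is arithmetical, uniformly in $\Omega$. Consequently $\mathrm{Mod}(\Omega)$ is $\Sigma^1_1$, with an index computable from $\Omega$.*

*Proof.* The semantics turns each instance into an implication. Its antecedent is a finite conjunction of finite disjunctions of formulas $a$, $\neg a$, $\neg\neg a$, where $a$ is an atom. Its consequent is $\bot$, a finite conjunction of atoms, or a finite conjunction of formulas $a\lor\neg a$. If $\mathcal J$ satisfies these implications, their reduct with respect to $\mathcal J$ is equivalent to a set of finite definite clauses that can be enumerated from $\mathcal J$, $\mathbf v$ and $\mathbf i$. The set $\mathcal J$ is then stable iff each of its atoms has a finite derivation from these clauses. ∎

Satisfaction of a claim in a standard interpretation is a $\Delta^1_1$ relation between the two. Hence validity is $\Pi^1_1$, and Lemma 3 shows that $\mathrm{Bw}(\Omega)$ is always $\Pi^1_2$.

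For a $\Sigma^1_1$ class $\mathcal K$ and a decidable tree $U$, let $F_U$ be the formula $\mathit{Def}\land\mathit{Rest}$ of $\Omega_U$, with the private symbols treated as ghosts. By (R1),

$$\mathrm{Pub}(F_U)=\mathrm{Mod}(\Omega_U).\tag{4}$$

*Proof of Theorem 2, except for hardness.* Apply the Main Lemma to $\mathcal K=\mathrm{Mod}(\Omega)$. If $U$ is a decidable ill-founded tree, then $F\mapsto(F_U\to F)$, with ghosts renamed apart, is a generator for $\mathrm{Fw}(\Omega)$.

(c) ⇒ (d). This is Theorem 1.

(d) ⇒ (a). Map $F$ to $F\to G$, with $\mathbf Q$ replaced by fresh ghosts.

(a) ⇒ (b). Validity is $\Pi^1_1$.

(b) ⇒ (c). Let $E=\{e:F_{U_e}\in\mathrm{Bw}(\Omega)\}$. By (4) and assertion 1 of the Main Lemma, $e\in E$ iff $\Omega_{U_e}$ is equivalent to $\Omega$. By (b), $E=P_d$ for some $d$. From (D2) we get

$$U_d\text{ is well-founded}\iff\Omega_{U_d}\text{ is equivalent to }\Omega.\tag{5}$$

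If $U_d$ were ill-founded, the right-hand side would hold by assertion 2 of the Main Lemma, contradicting (5). So $U_d$ is well-founded. Then $\Omega_{U_d}$ is equivalent to $\Omega$ by (5), and its private recursion terminates by assertion 3.

(c) ⇒ (f). Use Lemma 1.

(f) ⇒ (e). We may assume that $\Omega$ itself is countably ambiguous. Take a standard interpretation with code $x$. The stable models that witness its membership in $\mathrm{Mod}(\Omega)$ form a countable family, arithmetical in $x$. By (D3), this family is nonempty iff it has a $\Delta^1_1(x)$ member, and that is a $\Pi^1_1$ condition on $x$. Together with Lemma 3, this gives (e).

(e) ⇒ (b). If $\mathrm{Mod}(\Omega)$ is $\Pi^1_1$, then so is the condition that every standard model of $F$ has its public part in $\mathrm{Mod}(\Omega)$. ∎

The hardness assertions of Theorem 2 are the special case of the next lemma in which $\mathcal L$ contains all standard interpretations.

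**Lemma 4.** *Let $\mathcal K\subseteq\mathcal L$, where $\mathcal K$ is $\Sigma^1_1$ and $\mathcal L$ is $\Delta^1_1$. The set*

$$\mathrm{Sub}(\mathcal K,\mathcal L)=\{F:\mathrm{Pub}(F)\cap\mathcal L\subseteq\mathcal K\}$$

*is $\Pi^1_1$-hard if $\mathcal K\ne\mathcal L$, is $\Sigma^1_1$-hard if $\mathcal K$ is not $\Delta^1_1$, and is $\Pi^1_2$-hard if $\mathcal K$ is not Borel.*

*Proof.* For the first assertion, use the claim that a ghost is an infinite branch of $U_e$. If $\mathcal K\neq\mathcal L$, it belongs to $\mathrm{Sub}(\mathcal K,\mathcal L)$ iff $U_e$ is well-founded.

For the second, use $F_{U_e}$. If $U_e$ is ill-founded, then $\mathrm{Pub}(F_{U_e})=\mathcal K$. If $U_e$ is well-founded, then $\mathrm{Pub}(F_{U_e})\cap\mathcal L$ contains $\mathcal K$, and it is $\Delta^1_1$ by the implication (c) ⇒ (e). So it contains $\mathcal K$ properly.

For the third, use ghosts $z$ and $W$ together with the private symbols of the first two groups of rules in Section A.2. Let the claim assert the completed definitions of these symbols, and that $W$ witnesses that $\mathit{bit}$ passes $U^z_e$. The latter condition is arithmetical in $z$, $W$ and $\mathit{bit}$, so it can be expressed by a claim computed from $e$. The public parts of its models are the interpretations whose codes pass $U^z_e$ for some $z$.

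If all these trees are ill-founded, that class is $\mathcal K$ by Lemma 2. If some $U_e^z$ is well-founded, the members of $\mathcal L$ whose codes p it form a Borel class containing $\mathcal K$. The containment is proper when $\mathcal K$ is not Borel. Apply (D2). ∎

### A.4 Theorem 3

*Proof.* The program in (5) is computed from $\Omega$ and an index $d$ of $E$. A generator for $\mathrm{Bw}(\Omega)$ yields such an index, because validity is $\Pi^1_1$. This proves part 1. The $\Pi^1_1$ condition in the proof of (f) ⇒ (e) is uniform in $\Omega$, so it also yields an index of $E$. This proves part 2.

For part 3, consider the interface with one placeholder $n$ and no public symbols. Let $M_i$ be its standard interpretation in which $n$ has the value $i$. Let $D$ be the set of all $i$ such that $\Omega_i$ has this interface and $M_i\in\mathrm{Mod}(\Omega_i)$.

By Lemma 3, $D$ is $\Sigma^1_1$. It is also $\Pi^1_1$, because $M_i\in\mathrm{Mod}(\Omega_i)$ means that the claim $n=i$ holds backward for $\Omega_i$. Hence $\mathcal K=\{M_i:i\in\mathbb N\setminus D\}$ is $\Delta^1_1$. By the Main Lemma and the implication (e) ⇒ (c), $\mathcal K$ is the class of a tight io-program with terminating private recursion. This program differs from each $\Omega_i$ in its interface or at $M_i$. ∎

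### A.5 Lemmas on Plain Claims

Fix an interface without placeholders and a finite set $C$ of precomputed terms. A *$C$-sentence* is a plain claim without ghosts whose constants belong to $C$. In this subsection, "definable" and "axiomatizable" refer to $C$-sentences.

We write $M\equiv_nM'$ if $M$ and $M'$ satisfy the same $C$-sentences of quantifier rank at most $n$, and $M\equiv M'$ if this holds for all $n$. The relation $\equiv_n$ has finitely many classes, and each of them is definable.

**Lemma 5.** *Every definable class is $\mathrm{Mod}(\Omega')$ for a simple program $\Omega'$.*

*Proof.* Write the defining sentence $S$ using $\neg$, $\land$ and $\exists$. For each subformula $H$, introduce a private symbol $d_H$ whose arguments are the free variables of $H$. Use the rule $d_H\leftarrow H$ for atomic $H$, and the rules

$$d_{\neg H}\leftarrow \mathit{not}\ d_H,\qquad d_{H\land H'}\leftarrow d_H\land d_{H'},\qquad d_{\exists Y H}\leftarrow d_H,$$

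in which we have omitted the arguments. Add the constraint $\leftarrow\mathit{not}\ d_S$ and an unconditional choice rule for each output symbol. The program is simple, and its completion is equivalent to $S$. ∎

Now fix a plain claim $G$ whose constants belong to $C$, and let $\mathcal K=\mathrm{Pub}(G)$. This class is $\Sigma^1_1$, and it is closed under the permutations of the universe that fix $C$ pointwise. Let $\mathrm{Th}(\mathcal K)$ be the set of $C$-sentences true throughout $\mathcal K$, and let $\overline{\mathcal K}$ be the class of its standard models. Then $\mathcal K$ is axiomatizable iff $\mathcal K=\overline{\mathcal K}$. By $\mathrm{Sub}_0(\mathcal K)$ we denote the set of plain claims $F$ with $\mathrm{Pub}(F)\subseteq\mathcal K$.

**Lemma 6.** *The set $\mathrm{Th}(\mathcal K)$ is r.e., and the class $\overline{\mathcal K}$ is $\Delta^1_1$. Furthermore, $M\in\overline{\mathcal K}$ iff $M\equiv M'$ for some $M'\in\mathcal K$.*

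*Proof.* We have $S\in\mathrm{Th}(\mathcal K)$ iff $G\to S$ is valid. This gives the first two assertions. If $M\in\overline{\mathcal K}$, then every $C$-sentence true in $M$ is consistent with $G$. By compactness, $G$ has a countable model that satisfies all of them. That model is infinite and separates the constants in $C$, so it is isomorphic to a standard one. The converse is immediate. ∎

**Ghost arithmetic.** Introduce ghosts for a set $Z$, for the graphs of addition and multiplication, for an order $\prec$, and for an enumeration. Let the plain claim $\Theta$ say the following.

- The relation $\prec$ is a linear order of the universe, with a least and a greatest element, both outside $Z$.
- The set $Z$ is a discretely ordered commutative ring under the ghost operations and $\prec$. We denote its nonnegative part by $N$.
- The remaining elements lie above $Z$, and the enumeration is an order isomorphism from them onto $N$.
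- Each constant in $C$ has its intended place. For instance, the numeral 2 is the sum $1+1$ in $Z$, and $c_0$ is the element that the enumeration maps to the zero of $Z$.

An element of $N$ is *finite* if it is a finite sum of ones, and *infinite* otherwise. A standard model of $\Theta$ is *proper* if $N$ has no infinite elements. For a proper model, some permutation of the universe fixes $C$ pointwise and carries the ghost arithmetic and order to the true ones.

For an arbitrary formula $F$, let $F^\circ$ be the plain formula obtained by restricting integer variables to $Z$, expressing operations and comparisons by the ghosts, and replacing each constant by a description of its place. A proper model satisfies a sentence $F^\circ$ iff its image under that permutation satisfies $F$.

**Back-and-forth systems.** Introduce a primed copy of each public symbol and of each ghost of $G$, and let $G'$ be the primed copy of $G$. Introduce also ghosts $E/2$ and $H/3$. We regard each element $f$ as naming the relation $\{(X,Y):H(f,X,Y)\}$, and read $E(a,f)$ as "$f$ has level $a$". Let $B$ be the conjunction of $\Theta$, $G'$ and the following two first-order conditions.

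- If $f$ has level $a$, then $a\in N$, and $f$ is a partial isomorphism from the public structure to its primed counterpart that maps each constant in $C$ to itself.
- If $a\in N$ and $f$ has level $a+1$, then every element is in the domain of some extension of $f$ of level $a$, and in the range of some such extension.

Let $\mathit{Lev}(a)$ stand for $\exists f\,E(a,f)$.

**Lemma 7.**

1. *Take a standard model of $B$ with public part $M$. If $\mathit{Lev}(a)$ holds for an infinite $a$, then $M\in\mathcal K$. If it holds for all finite $a$, then $M\in\overline{\mathcal K}$.*
2. *For every standard interpretation $M$ and every $M'\in\mathcal K$, there is a standard model of $B$ with public part $M$ in which the ghost arithmetic is the true one and $\mathit{Lev}(n)$ holds iff $M\equiv_nM'$.*

*Proof.* In part 1, the primed structure $M'$ belongs to $\mathcal K$. The predecessor of an infinite element is infinite. So the maps of infinite level, if there are any, form a back-and-forth system. The universe is countable, so we obtain an isomorphism from $M$ to $M'$ that fixes $C$. Hence $M\in\mathcal K$. For finite $n$, $\mathit{Lev}(n)$ implies $M\equiv_nM'$ by Fraïssé's theorem. Now use Lemma 6.

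For part 2, interpret the primed symbols by a model of $G$ with public part $M'$. Name the finite partial maps by elements of the universe. Give level $n$ to those that fix $C$ and preserve all plain formulas of quantifier rank at most $n$ over the public symbols and $C$. The extension condition holds because there are only finitely many types of each rank. ∎

**Lemma 8.**

1. *If $\mathcal K$ is definable, then $\mathrm{Sub}_0(\mathcal K)$ is r.e.*
2. *If $\mathcal K$ is axiomatizable but not definable, then $\mathrm{Sub}_0(\mathcal K)$ is $\Pi^0_2$-complete.*
3. *If $\mathcal K$ is $\Delta^1_1$ but not axiomatizable, then $\mathrm{Sub}_0(\mathcal K)$ is $\Pi^1_1$-complete.*
4. *If $\mathcal K$ is not $\Delta^1_1$, then $\mathrm{Sub}_0(\mathcal K)$ is $\Pi^1_1$-hard and $\Sigma^1_1$-hard. If $\mathcal K$ is not Borel, then it is $\Pi^1_2$-complete.*

*Proof.* If $S$ defines $\mathcal K$, then $F\in\mathrm{Sub}_0(\mathcal K)$ iff $F\to S$ is valid. This proves part 1.

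In part 2, $F\in\mathrm{Sub}_0(\mathcal K)$ iff $F\to S$ is valid for every $S\in\mathrm{Th}(\mathcal K)$. This is a $\Pi^0_2$ condition.

For hardness, use (D4) to write "the $e$-th Turing machine halts on all inputs smaller than $a$" as an existential arithmetical formula $D_e(a)$. Consider the plain claim

$$B\land\forall a\in N\,(D_e^\circ(a)\to\mathit{Lev}(a)).$$

Suppose that the machine halts on all inputs. True existential statements about integers hold in every discretely ordered ring. So every model of the claim satisfies $\mathit{Lev}(a)$ for all finite $a$, and its public part is in $\overline{\mathcal K}=\mathcal K$.

Otherwise, there is an $n$ such that $D_e(a)$ fails for all $a>n$. Since $\mathcal K$ is not definable, there are $M\notin\mathcal K$ and $M'\in\mathcal K$ with $M\equiv_nM'$. Lemma 7(2) gives a model of the claim with public part $M$. We have thus reduced the $\Pi^0_2$-complete totality problem to $\mathrm{Sub}_0(\mathcal K)$.

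For parts 3 and 4, take an arbitrary claim $F$, with ghosts different from those of $B$, and form the plain claim

$$F^*=B\land(\forall a\in N\ \mathit{Lev}(a))\land F^\circ .$$

We show that

$$F^*\in\mathrm{Sub}_0(\mathcal K)\iff F\in\mathrm{Sub}(\mathcal K,\overline{\mathcal K}).\tag{6}$$

Assume the left-hand side. By Lemmas 6 and 7(2), every standard model of $F$ with public part in $\overline{\mathcal K}$ expands to a model of $F^*$. So its public part is in $\mathcal K$.

Assume the right-hand side, and take a standard model of $F^*$ with public part $M$. If it is not proper, then $M\in\mathcal K$ by Lemma 7(1). If it is proper, then $M\in\overline{\mathcal K}$ by the same lemma, and a permutation fixing $C$ turns the model into a model of $F$. Both $\mathcal K$ and $\overline{\mathcal K}$ are closed under such permutations, so again $M\in\mathcal K$.

This proves (6). The lower bounds now follow from Lemma 4 with $\mathcal L=\overline{\mathcal K}$. In parts 3 and 4 we have $\mathcal K\neq\overline{\mathcal K}$, in part 4 because $\overline{\mathcal K}$ is $\Delta^1_1$. The upper bounds follow as in Section A.3. ∎

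### A.6 Theorems 4 and 5

Let $C$ be the set of constants of $\Omega$.

*Proof of Theorem 4.* By (R1), $\mathrm{Mod}(\Omega)=\mathrm{Pub}(G)$ for the plain claim $G=\mathit{Def}\land\mathit{Rest}$. A plain claim $F$, with ghosts renamed apart, holds forward iff $G\to F$ is valid. So $\mathrm{Fw}_0(\Omega)$ is r.e.

Definable classes are axiomatizable, and axiomatizable classes of the form $\mathrm{Pub}(G)$ are $\Delta^1_1$ by Lemma 6. Hence exactly one of the four cases holds. The complexities are given by Lemma 8.

In case 1, $\Omega$ is equivalent to a simple program by Lemma 5. Conversely, if $\Omega$ is equivalent to a simple program, then $\mathrm{Bw}_0(\Omega)$ is r.e., which excludes the other cases. ∎

*Proof of Theorem 5.* Let $\mathcal K$ be the complement of $\mathrm{Mod}(\Omega)$. By Lemma 1 and (R3), $\mathcal K$ is the class of standard models of

$$\exists\mathbf P\,(\mathit{Def}(\mathbf P)\land\neg\mathrm{SM}(\mathbf P)).$$

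The second-order quantifiers in $\neg\mathrm{SM}(\mathbf P)$ are existential and can be moved to the front. Hence $\mathcal K=\mathrm{Pub}(G)$ for a plain claim $G$ with constants in $C$. By Lemma 3, $\mathcal K$ is also $\Pi^1_1$, and therefore $\Delta^1_1$.

A plain claim $F$, with ghosts renamed apart, holds backward iff $\neg(F\land G)$ is valid. So $\mathrm{Bw}_0(\Omega)$ is r.e. It holds forward iff $\neg F\in\mathrm{Sub}_0(\mathcal K)$. Apply parts 1–3 of Lemma 8. The equivalence with a simple program follows as in the proof of Theorem 4. ∎

### A.7 Theorem 6

**Lemma 9.** *Let $\mathcal Y$ and $\mathcal S$ be classes of standard interpretations. Assume that an r.e. set $\Gamma$ of plain claims contains every plain $F$ with $\mathrm{Pub}(F)\subseteq\mathcal Y$, and that $\mathrm{Pub}(F)\cap\mathcal S\subseteq\mathcal Y$ for all $F\in\Gamma$. Then, for every plain $G$ with $\mathrm{Pub}(G)\subseteq\mathcal Y$, there is a plain claim $S$ without ghosts such that*

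$$\mathrm{Pub}(G)\subseteq\mathrm{Pub}(S)\quad\text{and}\quad\mathrm{Pub}(S)\cap\mathcal S\subseteq\mathcal Y.$$

*Proof.* Construct $B$ for $G$ and its constants, as in Section A.5. For a polynomial $p$, let $F_p$ be the conjunction of $B$ with the following statement: there is an $a\in N$ such that $\mathit{Lev}(a)$ holds and $p$ has a root in $N$ all of whose coordinates are at most $a$.

If $p$ has no root in $\mathbb N$, then $a$ must be infinite. By Lemma 7(1), $\mathrm{Pub}(F_p)\subseteq\mathrm{Pub}(G)\subseteq\mathcal Y$, so $F_p\in\Gamma$. Since $\Gamma$ is r.e., (D4) shows that $F_p\in\Gamma$ also for some $p$ that has a root in $\mathbb N$. Let $n$ bound the coordinates of this root.

Let $S$ define the union of the $\equiv_n$-classes that meet $\mathrm{Pub}(G)$. By Lemma 7(2), $\mathrm{Pub}(S)\subseteq\mathrm{Pub}(F_p)$. Hence $S$ has both required properties. ∎

*Proof of Theorem 6.* For part 1, apply Lemma 9 to $\mathcal Y=\mathrm{Mod}(\Omega)$ and $G=F$. Let $\Omega'$ be the simple program that Lemma 5 provides for $S$. If $\Omega$ is tight, we can choose $F$ with $\mathrm{Pub}(F)=\mathrm{Mod}(\Omega)$, and then the two programs agree on $\mathcal S$.

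For part 2, let $\mathcal Y$ be the complement of $\mathrm{Mod}(\Omega)$. Let $\Gamma$ consist of the plain claims whose negations belong to the given r.e. set, and let $G=\neg F$. Let $\Omega'$ be the simple program for $\neg S$. If $\Omega$ does not use private recursion, the proof of Theorem 5 allows us to choose $F$ with $\mathrm{Pub}(\neg F)=\mathcal Y$. Then the two programs agree on $\mathcal S$. ∎

### A.8 Theorem 7

*Proof.* Take input symbols for the graphs of zero, successor, addition and multiplication, and no output symbols. Let $C=\emptyset$, and let $Q$ be the conjunction of the axioms of Robinson arithmetic, written with these symbols. Let $\mathcal K$ be the class of standard interpretations that satisfy $Q$ and whose set of true $C$-sentences computes the halting problem. This class is $\Delta^1_1$ and closed under all permutations of the universe.

We first construct a plain program for $\mathcal K$. By the Main Lemma and (4), $\mathcal K=\mathrm{Pub}(H)$ for some claim $H$. Make the ghosts of $\Theta\land H^\circ$ private symbols, generate them by unconditional choice rules, and enforce that sentence by the rules from Lemma 5. Use rules of the same kind to define private symbols $\mathit{zero}$, $\mathit{succ}$ and $\mathit{nat}$ for the zero, the successor relation and the set $N$ of the ghost arithmetic. Finally, add

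$$\mathit{reach}(X)\leftarrow \mathit{zero}(X),\qquad \mathit{reach}(Y)\leftarrow \mathit{reach}(X)\land \mathit{succ}(X,Y),\qquad \leftarrow \mathit{nat}(X)\land \mathit{not}\ \mathit{reach}(X).$$

The stable models of the resulting program $\Omega$ correspond to the proper models of $\Theta\land H^\circ$. Since $\mathcal K$ is closed under permutations, $\mathrm{Mod}(\Omega)=\mathcal K$.

Now let $F$ be a plain claim such that $F\land Q$ has a standard model. The $C$-sentences true in all its standard models form a consistent r.e. extension $\Delta$ of $Q$. As in Lemma 6, every complete consistent extension of $\Delta$ is the theory of some member of $\mathrm{Pub}(F\land Q)$.

By the low basis theorem (Jockusch and Soare 1972), one such extension does not compute the halting problem.

Another one does. Construct it in stages. At stage $i$, first add the $i$-th sentence or its negation, preserving consistency. Then add a Rosser sentence for the current theory if the $i$-th machine halts, and its negation otherwise. Both choices are consistent. From the resulting complete theory one can recover all stages, and thus decide the halting problem.

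Consequently $\mathrm{Pub}(F\land Q)$, if nonempty, meets both $\mathcal K$ and its complement. It follows that a plain claim $F$ holds forward iff $Q\to F$ is valid, and holds backward iff $\neg F$ is valid. Both conditions are r.e.

It follows also that $\mathcal K$ is nonempty. If $\Omega$ were equivalent to a tight plain program, the formula $\mathit{Def}\land\mathit{Rest}$ of that program would be a plain claim that has a standard model and holds backward for $\Omega$. We have just shown that no such claim exists. ∎
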